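# A Combinatorial Characterization of Finite Completability of Low-Tucker-Rank Tensors on Sparse Sampling Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a sampling pattern leaves only finitely many completions of a generic tensor whose entire Tucker rank is given. For tensors of order at least three whose rank components are comparable and exceed a constant, we answer this question exactly on a class of sparse patterns, with no upper bound on the size of the tensor. Such a pattern is finitely completable if and only if it has as many entries as the Tucker manifold has dimensions, and it contains a rank-one completable pattern together with, disjointly, $r_i-1$ entries for each slice of mode $i$. This condition can be tested in deterministic polynomial time. More generally, we determine the number of algebraically independent entries in every pattern of the class. As a consequence, in a range of growing ranks, uniformly random samples give finite completability as soon as their number equals the dimension of the manifold.

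**Index Terms:** Low-rank tensor completion, finite completion, Tucker manifold, algebraic matroid, matroid union.

## I. Introduction

A tensor of low Tucker rank is described by a small core and one factor matrix per mode. It therefore has far fewer parameters than entries, and one may hope to recover it from a small sample. For a generic tensor, whether the number of completions is finite depends only on the locations of the samples. This paper describes the successful locations combinatorially.

For matrices, the question has been studied through rigidity theory and algebraic matroids [2]–[4]. Characterizations are known for ranks one and two [5], and for special formats and families of patterns [6], [7]. For rank-one tensors, the answer is given by the rank of an incidence matrix [8]. Cruickshank, Mohammadi, Nixon and Tanigawa [9] pose the characterization problem for general polynomial measurements and prove a sufficient packing condition. Hamaguchi and Tanigawa [10] show that $(1+o(1))n\log n$ random entries determine a generic tensor of constant CP rank.

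Our starting point is the work of Ashraphijuo, Aggarwal and Wang [1]. Their main theorem [1, Theorem 3] states a counting criterion for finite completability when the rank components $r_{j+1},\dots,r_d$ are given and $j\ge1$. They leave open the case $j=0$, where the entire rank is given. In that case they obtain only a sufficient condition, by ignoring one component, and it requires at least $n_1r_2\cdots r_d$ entries. For side length $n$ and ranks $r$, this is $nr^{d-1}$ entries, whereas there are only $dnr+r^d-dr^2$ parameters.

We treat the case $j=0$ for patterns with $O(r)$ entries per slice, subject to two local assumptions. For large $r$, the criterion of [1] certifies none of these patterns. We consider three problems.

- **Problem (i):** How many observed entries are algebraically independent when the core is given? Theorem 1 gives an exact min–max formula.
- **Problem (ii):** When is the pattern finitely completable if the core is also unknown? Theorem 2, our main result, gives a necessary and sufficient condition that can be tested in polynomial time. To our knowledge, no exact characterization of this kind was known for the full Tucker rank with unbounded rank components.
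- **Problem (iii):** How many random samples are needed? Theorem 3 shows that, in a range of growing ranks, the answer is exactly the number of parameters.

We degenerate the Jacobian so that a small block of its columns depends on variables that the other factor columns do not involve. We estimate the rank of those other columns with some loss, and then recover the loss exactly by a dimension count. The estimate uses weights in the spirit of Draisma's tropical method [11]. The dimension count is related to those for orthogonal representations [12] and geometric rank [13]. Lemma 4 combines a tangent-space argument as in [14] with the scaling theory of tensors with free support [15], [16]. The use of matroid unions in rigidity is classical [17].

Section II fixes notation and assumptions. Section III treats Problems (i) and (ii), Section IV treats Problem (iii), and Section V concludes. Two longer proofs are in the appendices.

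## II. Background

### A. Preliminaries and Notations

Let $d\ge3$. Let $V_i$ be the set of the $n_i$ slices of mode $i$, and put $V=V_1\sqcup\dots\sqcup V_d$. We identify an entry $e$ with the set $\{e_1,\dots,e_d\}$ of its slices, so a sampling pattern $\Omega$ is a hypergraph on $V$.

For a set $F$ of entries, $V(F)$ is the set of slices it meets, and $F[S]=\{e\in F:e\subseteq S\}$. Two slices are adjacent if they lie in a common entry of $\Omega$. Two sets of slices are *far* if their distance is at least $3$.

Let $(r_1,\dots,r_d)$ be the Tucker rank, with $r_i\le n_i$, and write $r_v=r_i$ for $v\in V_i$. The Tucker decomposition is
$$\mathcal U(e)=C(u_{e_1},\dots,u_{e_d}),\qquad u_v\in\mathbb R^{r_v},$$
where the core $C$ is a multilinear form. Put
$$\kappa=\prod_i r_i-\sum_i r_i^2+d-1,\qquad D=\sum_i n_ir_i-(d-1)+\kappa .$$
Then $D$ is the dimension of the Tucker manifold [18].

Let $\mathbf J$ be the Jacobian of the entries with respect to $(u,C)$ at a generic point, and let $\mathbf J_u$ consist of the columns belonging to $u$. We write $\mathbf J[F]$ for the rows indexed by $F$, and similarly for other matrices. We call $\Omega$ *finitely completable* if almost every tensor of the given rank has finitely many completions of that rank. By the standard Jacobian criterion [4], [9], this is equivalent to $\operatorname{rank}\mathbf J[\Omega]=D$. Generic ranks agree over $\mathbb R$ and $\mathbb C$, so we work over $\mathbb C$.

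Let $\rho(F)$ be the rank of the incidence vectors $\mathbf 1_e\in\mathbb R^V$, $e\in F$. Always $\rho(F)\le|V|-d+1$, and equality characterizes finite completability in rank one [8], [10]. To *assign* an entry is to give it to one of its $d$ slices.

**Definition 1.** Let $\varphi(\Omega)$ be the largest size of a disjoint union $B\sqcup F_1\subseteq\Omega$ such that $\rho(B)=|B|$ and the entries of $F_1$ can be assigned with at most $r_v-1$ going to each slice $v$.

By Hall's theorem and the matroid union theorem [19, Ch. 42], $\varphi$ is computable in polynomial time, and
$$\varphi(\Omega)=\min_{F\subseteq\Omega}\Big(|\Omega\setminus F|+\rho(F)+\sum_{v\in V(F)}(r_v-1)\Big).\tag{1}$$

We use the following standard facts.

- **Fact 1.** Suppose $m$ linearly independent multilinear forms are evaluated at $m$ tuples whose coordinates are algebraically independent over their coefficients. Then the resulting matrix is nonsingular.
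- **Fact 2.** Consider homogeneous polynomials of positive degree. The codimension of their zero set does not increase if we restrict them to a linear subspace. It also does not increase if we give the variables weights and keep only the top-weight part of each polynomial.
- **Fact 3.** A $C^1$ function on $\mathbb R^m$ that is bounded below has points where its gradient is arbitrarily small.

### B. Problem Statement and a Motivating Example

Two obstructions to finite completability are evident. The first is $|\Omega|<D$. The second comes from the factors. Use at each slice $v$ a basis containing $u_v$. The columns of $\mathbf J_u[F]$ in the directions $u_v$ then form the incidence matrix with rescaled rows, and at most $\sum_{v\in V(F)}(r_v-1)$ other columns are nonzero. By (1),
$$\operatorname{rank}\mathbf J_u[\Omega]\le\varphi(\Omega).\tag{2}$$
We ask when these are the only obstructions. Some hypothesis is needed.

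**Example 1.** Let $d=3$, $r_i=r\ge2$, and let $n_i=n$ be large. Observe one slice of mode 1 completely, and observe $r$ entries in each other slice of that mode. Then $|\Omega|\ge D$, and $\varphi(\Omega)$ has its largest possible value $3nr-2$. But the full slice is a matrix of rank $r$, so
$$\operatorname{rank}\mathbf J[\Omega]\le(2nr-r^2)+(n-1)r=D-r(r-1)^2 .$$

Fix an integer $K\ge1$, and suppose throughout that
$$r\le r_i\le Kr\quad(1\le i\le d),\qquad r\ge r_0(d,K),\tag{3}$$
where $r_0$ is a sufficiently large constant. Neither $r_0$ nor any implied constant depends on $n_1,\dots,n_d$. Call an observed entry *crowded* if it shares at least two slices with another observed entry.

**Assumption 1.** Every slice contains at most $Kr$ observed entries, of which at most $K$ are crowded.

**Assumption 2.** Every $S\subseteq V$ with $|S|\le r^{d+4}$ satisfies $|\Omega[S]|\le\sum_{v\in S}(r_v-1)$.

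The second assumption says that no small subtensor is oversampled. Both hold for hypergraphs of degree at most $Kr$ without short cycles, and for the random patterns of Section IV.

Under Assumption 1, two slices share at most $K$ entries, and a ball of fixed radius $j$ contains $O(r^j)$ slices. We use the Lovász local lemma [20] in the following form. Attach independent random variables to the slices. Suppose each slice $v$ has a bad event of probability $e^{-\Omega(r^{1/3})}$ that is determined by the variables within distance $2$ of $v$. Then some outcome avoids all the bad events.

## III. Deterministic Conditions for Finite Completability

Assumption 1 is in force in all the lemmas of this section.

### A. A Degeneration of the Jacobian

Put
$$b=128d^2K^2,\quad h=\Big\lfloor\frac r{4db}\Big\rfloor,\quad \varepsilon=\frac1{100db},\quad L=\Big\lceil\frac{dK}\varepsilon\Big\rceil,\quad M=L^{d+2},\quad q=\lceil r^{2/3}\rceil,\quad t=Mq .$$
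For large $r$ we have $t\le h/2$ and $t^{d-1}>Kr$.

Split the coordinates of mode $i$ as $T\sqcup P_i\sqcup H$, with $|T|=t$ and $|H|=h$. Then $|P_i|\ge r/2$. Put $Y_i=P_i\sqcup H$ and $a_i=r_i-h$, and write $a_v=a_i$ for $v\in V_i$. Write $u_v=(z_v,y_v)\in\mathbb C^T\oplus\mathbb C^{Y_i}$. Let $\mathcal Y$ be the space of all $y=(y_v)_{v\in V}$.

In each $P_j$, label $dhb$ coordinates by the triples $(i,k,s)\in[d]\times H\times[b]$. For $v=e_i$ and $k\in H$, define
$$Q_{i,k}(y_{e\setminus v})=\sum_{s=1}^b\ \prod_{w\in e\setminus v}y_w(i,k,s).$$

Let $C_0$ be a $d$-linear form on $\mathbb C^T$. For $k\in P_i$, let $g_{i,k}$ be a multilinear form on $\mathbb C^T$ in the modes other than $i$. Fix the coefficients of these forms and the vectors $z_v$ so that together they are algebraically independent over $\mathbb Q$. For $k\in T$, let $g_{i,k}$ be the derivative of $C_0$ with respect to coordinate $k$ of mode $i$.

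We define three matrices with rows indexed by entries.

- $A$ has columns $(v,k)$ with $v\in V_i$ and $k\in T\cup P_i$. Its element in row $e$ is $g_{i,k}(z_{e\setminus v})$ if $v\in e$, and $0$ otherwise.
- $X(y)$ has columns $(v,k)$ with $v\in V_i$ and $k\in H$. Its element in row $e$ is $Q_{i,k}(y_{e\setminus v})$ if $v\in e$, and $0$ otherwise.
- $R(y)$ has rows $\bigotimes_{v\in e}(z_v,y_v)$.

Note that $A$ does not depend on $y$.

**Lemma 1.** For every $y$, on every set of rows, $\operatorname{rank}\mathbf J_u\ge\operatorname{rank}[A\,|\,X(y)]$ and $\operatorname{rank}\mathbf J\ge\operatorname{rank}[A\,|\,X(y)\,|\,R(y)]$.

*Proof.* Take the core
$$C=C_0(z)+\sum_i\sum_{k\in P_i}y_i(k)\,g_{i,k}(z)+\sum_i\sum_{k\in H}y_i(k)\,Q_{i,k}(y),$$
and evaluate the Jacobian at $u_v=(z_v,\eta y_v)$. The columns in $T\cup P_i$ equal $A+O(\eta)$. The other columns are those of $X(y)$ and $R(y)$, multiplied by powers of $\eta$. Rescale them, let $\eta\to0$, and use the semicontinuity of rank. ∎

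**Lemma 2.** If $\omega\in\mathbb C^\Omega$ and $\omega^{\top}A[\Omega]=0$, then every slice in $V(\operatorname{supp}\omega)$ contains at least $r/2$ entries of $\operatorname{supp}\omega$.

*Proof.* Fix $v\in V_i$, and consider the tensors $\bigotimes_{w\in e\setminus v}z_w$ for the observed entries $e\ni v$. Those of the crowded entries are linearly independent, since they are distinct products of at most $K$ independent vectors per mode. Each uncrowded entry uses slices that occur in no other entry through $v$. As $Kr<t^{d-1}$, all these tensors are therefore independent.

The forms $g_{i,k}$, $k\in P_i$, are generic. Hence any set of at most $|P_i|$ rows through $v$ is independent on the columns of $v$. ∎

The next lemma bounds the rank of $A$ with a loss of at most $h$ per slice. It loses nothing on the rank-one part.

**Lemma 3.** Let $B\subseteq F\subseteq\Omega$ with $\rho(B)=|B|$. Assign some of the entries of $F\setminus B$, and let $c_v$ be the number that $v$ receives. Call $v$ *saturated* if $c_v\ge r_v-h/2$. Then
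$$\operatorname{rank}A[F]\ge|B|+\sum_{v\text{ saturated}}(a_v-1)+\sum_{v\text{ unsaturated}}\max\{c_v-h,0\}.$$

*Proof.* See Appendix A. ∎

### B. Codimension of Sparse Multilinear Systems

**Lemma 4.** Let $\tau\in\mathbb C^{I_1\times I_2\times I_3}$ be such that any two elements of its support differ in at least two indices. Suppose that each index in $I_1$ occurs in at least $m>0$ elements of the support, and each index in $I_2\cup I_3$ occurs in at most $m/2$. Then the equations $\sum_{j,l}\tau_{ijl}x_jx'_l=0$, $i\in I_1$, define a set of codimension $|I_1|$.

*Proof.* Let $\tau(\lambda)$ be the matrix with elements $\sum_i\lambda_i\tau_{ijl}$. We first show that
$$\dim\{\lambda:\operatorname{rank}\tau(\lambda)=k\}\le k.\tag{4}$$
Let $E$ be the tangent space at a smooth point $\lambda$ of this set. Let $U$ and $U'$ be the left and right kernels of $\tau(\lambda)$, each of codimension $k$. A tangent vector to the rank-$k$ matrices maps the kernel into the image. Hence the trilinear form $\tau$ vanishes on $E\times U\times U'$.

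Choose $i\in I_1$ uniformly, and then choose uniformly an element of the support containing $i$. The marginals $p_a$ of this distribution equal $1/|I_1|$ on $I_1$, and are at most $1/(2|I_1|)$ on $I_2\cup I_3$. By Jensen's inequality, the function
$$\beta\mapsto\log\sum_{i,j,l}|\tau_{ijl}|^2e^{\beta_i+\beta_j+\beta_l}-\sum_ap_a\beta_a$$
is bounded below. By Fact 3, we may rescale coordinates so that $\|\tau\|=1$ and the squared norms $\mu_a$ of its slices are arbitrarily close to $p_a$. We transform $E,U,U'$ accordingly.

Parallel slices of $\tau$ have disjoint supports. So contracting $\tau$ in one mode with a vector $x$ gives squared norm $\sum_a\mu_a|x_a|^2$. Since $\tau$ vanishes on $E\times U\times U'$,
$$\|\tau(E,\cdot,\cdot)\|^2\le\|\tau(\cdot,U^\perp,\cdot)\|^2+\|\tau(\cdot,\cdot,U'^\perp)\|^2 .$$
In the limit this gives $\dim E/|I_1|\le2k/(2|I_1|)$, which proves (4).

By (4), the set $\{(\lambda,x):x^{\top}\tau(\lambda)=0\}$ has dimension at most $|I_2|$. Hence the vectors $x$ for which the equations, viewed as linear equations in $x'$, have rank $|I_1|-\delta$ form a set of codimension at least $\delta$. The solutions lying over this set have codimension at least $|I_1|$, for every $\delta$. ∎

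For $\omega\in\mathbb C^\Omega$, the coordinates of $\omega^\top X(y)$ are the polynomials
$$E_{v,k}(y)=\sum_{e\ni v}\omega_e\,Q_{i,k}(y_{e\setminus v}),\qquad v\in V_i,\ k\in H.$$
Their terms are indexed by pairs $(e,s)$. Call a term *clean* if $e$ is uncrowded and $\omega_e\neq0$.

**Lemma 5.** Let $S=V(\operatorname{supp}\omega)$. Set some coordinates of $y$ to zero, in such a way that every $E_{v,k}$ with $v\in S$ retains at least $rb/4$ clean terms. Then these $h|S|$ polynomials define a set of codimension $h|S|$ in the remaining coordinates.

*Proof.* Different pairs $(i,k)$ use disjoint variables. So fix one pair, say with $i=1$.

Stratify by the set $Z$ of remaining variables in modes $4,\dots,d$ that vanish. The stratum has codimension $|Z|$. Fix the values of all variables in those modes. Each variable occurs in at most $Kr$ terms, so at most $8K|Z|/b\le|Z|$ equations lose more than $rb/8$ terms. Discard these equations. It suffices to show that the others, which are bilinear in modes 2 and 3, define a set whose codimension equals their number.

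Say that $w\in V_2$ and $x\in V_3$ *conflict* if they lie in a common crowded entry. Keep each $w$ independently with probability $1/(2K)$. Keep $x$ if no slice in conflict with it is kept. The slices of an uncrowded entry do not conflict, so its two slices in these modes are both kept with probability at least $1/(4K)$.

In a given equation, the number of clean terms with both slices kept thus has mean at least $rb/(32K)$. It depends on $O(r)$ choices, each of which affects $O(1)$ terms. By the bounded differences inequality and the local lemma, we can make this number at least $rb/(64K)\ge2Kr$ in every equation.

Set the variables of the slices not kept to zero. Only clean terms survive, so Lemma 4 applies with $m=2Kr$. Fact 2 finishes the proof. ∎

### C. The Rank Formula Given the Core

For $F\subseteq\Omega$ and $S\subseteq V$, let $W(S)$ be the left kernel of $A[F[S]]$. The set $F$ will be clear from the context.

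**Theorem 1.** Under (3) and Assumption 1, $\operatorname{rank}\mathbf J_u[\Omega]=\varphi(\Omega)$.

*Proof.* Let $F=B\sqcup F_1$ be as in Definition 1. By (2) and Lemma 1, it suffices to show that the rows $F$ of $[A\,|\,X(y)]$ are independent for generic $y$.

Apply Lemma 3 to $F[S]$, with $B[S]$ and the given assignment of $F_1[S]$. Since $c_v\le r_v-1$, each $v\in S$ contributes at least $c_v-h$. Hence
$$\dim W(S)\le h|S|.\tag{5}$$

Fix $S\ne\emptyset$. Consider the pairs $(\omega,y)$ with $\omega\in W(S)$, $V(\operatorname{supp}\omega)=S$ and $\omega^\top X(y)=0$. By Lemmas 2 and 5, the fiber over each $\omega$ has codimension $h|S|$ in $\mathcal Y$. By (5), the set of pairs has dimension at most $\dim\mathcal Y$.

This set is invariant under scaling $\omega$, so its projection to $\mathcal Y$ has dimension less than $\dim\mathcal Y$. A generic $y$ avoids these projections for all $S$. ∎

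**Corollary 1.** Under (3), every pattern satisfies $\operatorname{rank}\mathbf J[\Omega]\le\varphi(\Omega)+\kappa$.

*Proof.* Consider the variations of $C$ induced by $\bigoplus_i\mathfrak{gl}(r_i)$. The corresponding combinations of core columns lie in the column space of $\mathbf J_u$. By (2), it suffices to show that the subalgebra annihilating a generic $C$ has dimension at most $d-1$.

Take a prime $p>\sum_ir_i$, and let each $V_i$ be a copy of $\mathbb Z_p$. Observe the entries $(x+s,x+2s,\dots,x+ds)$ for $x\in\mathbb Z_p$ and $0\le s<\sum_ir_i$. This pattern has no crowded entries, and it satisfies Assumption 1 with $dK$ in place of $K$.

Suppose $\sum_i\lambda_i(x+is)=0$ for all $x$ and all $s<d$. At each nonzero frequency, the Fourier transform gives a nonsingular Vandermonde system, so each $\lambda_i$ is constant. Thus the entries with $s<d$ have $\rho=|V|-d+1$. Each of the other $\sum_i(r_i-1)$ values of $s$ gives a perfect matching, and we assign $r_i-1$ of these matchings to mode $i$.

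By Theorem 1, the kernel of $\mathbf J_u$ for this pattern has dimension $d-1$. The annihilator of $C$ embeds in this kernel through its action on the vectors $u_v$. ∎

### D. Finite Completability with an Unknown Core

Let $\mathcal G_i$ be the span of the forms $g_{i,k}$, $k\in T\cup P_i$. It has dimension $a_i$. Let $\mathcal T_i$ be the span of the products of a linear form in mode $i$ with a member of $\mathcal G_i$, and put $\mathcal T=\sum_i\mathcal T_i$. Every $\mathcal T_i$ contains $C_0$. So among the $d$-linear forms on $\mathbb C^T$, the space $\mathcal T$ has codimension at least
$$\kappa_0=t^d-t\sum_ia_i+d-1 .$$

For $v\in V_i$ and a multilinear form $\gamma$ on $\mathbb C^T$ in the other modes, let $\gamma^v$ be the column with element $\gamma(z_{e\setminus v})$ in each row $e\ni v$, and zero elsewhere. Given $F$, call a set $S'$ *dense* if $|F[S']|>\sum_{v\in S'}(r_v-1)$.

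**Lemma 6.** Suppose that Assumption 2 also holds, that $F\subseteq\Omega$, and that $S$ contains a dense set. Restrict all columns to the rows $F[S]$.

(a) If $G$ is a $d$-linear form and $(G(z_e))_e$ lies in the column space of $A$, then $G\in\mathcal T$.

(b) There are disjoint sets $U_{i,l}\subseteq S\cap V_i$, for $i\in[d]$ and $l\in Y_i$, such that the slices in their union are pairwise far and the following holds. For every $\gamma\notin\mathcal G_i$, the columns $\gamma^v$, $v\in U_{i,l}$, span at least $\kappa+t^{d-1}$ dimensions modulo the column space of $A$.

*Proof.* See Appendix B. ∎

**Theorem 2.** Let $d\ge3$, and suppose that (3) and Assumptions 1 and 2 hold. Then
$$\operatorname{rank}\mathbf J[\Omega]=\min\{|\Omega|,\ \varphi(\Omega)+\kappa\}.$$
In particular, $\Omega$ is finitely completable for the Tucker rank $(r_1,\dots,r_d)$ if and only if both of the following hold:

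(i) $|\Omega|\ge\sum_in_ir_i+\prod_ir_i-\sum_ir_i^2$.

(ii) There is a set $B\subseteq\Omega$ with $|B|=\rho(B)=\sum_in_i-d+1$ such that the entries of $\Omega\setminus B$ can be assigned with at least $r_i-1$ going to each slice of mode $i$.

These conditions can be tested in deterministic polynomial time.

*Proof.* Condition (ii) says that $\varphi(\Omega)$ has its largest possible value $D-\kappa$. So it suffices to prove the rank formula, and Corollary 1 gives the upper bound.

For the lower bound, let $F\subseteq\Omega$ consist of a set as in Definition 1 and at most $\kappa$ further entries. By (5),
$$\dim W(S)\le h|S|+\kappa\quad\text{for all }S.\tag{6}$$
Fix $S\ne\emptyset$, and let $\mathcal I$ be the set of pairs $(\omega,y)$ with
$$\omega\in W(S),\qquad V(\operatorname{supp}\omega)=S,\qquad\omega^\top X(y)=0,\qquad\omega^\top R(y)=0 .$$
As in Theorem 1, it suffices to show that $\dim\mathcal I\le\dim\mathcal Y$.

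If $S$ contains no dense set, Hall's theorem assigns all of $F[S]$ with at most $r_v-1$ entries per slice. Then (5) holds for this $S$, and the proof of Theorem 1 applies. So suppose that $S$ contains a dense set. Assumption 2 gives $|S|>r^{d+4}$.

The equation $\omega^\top R(y)=0$ splits into the equations
$$R_I(y)=\sum_e\omega_e\bigotimes_{j\in I}y_{e_j}\otimes\bigotimes_{j\notin I}z_{e_j}=0,\qquad I\subseteq[d].$$
By Lemma 6(a) and (6), the equation $R_\emptyset=0$ confines $\omega$ to a space of dimension at most
$$h|S|+\kappa-\kappa_0.\tag{7}$$

*Step 1: exceptional vectors.* Call $\omega\in W(S)$ *exceptional* if there are $i$, $l$ and $\gamma\notin\mathcal G_i$ such that $\omega^\top\gamma^v=0$ for all $v\in U_{i,l}$. The form $\gamma$ has $t^{d-1}$ parameters. By Lemma 6(b) and (6), the exceptional vectors form a set of dimension at most $h|S|$. By Lemmas 2 and 5, the part of $\mathcal I$ above them has dimension at most $\dim\mathcal Y$.

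Now fix a nonexceptional $\omega$ with $V(\operatorname{supp}\omega)=S$. By (7), it remains to show that the equations $E_{v,k}=0$ and $R_I=0$, $I\ne\emptyset$, define a set of codimension at least $h|S|+\kappa-\kappa_0$. They are homogeneous in $y$, so we may use Fact 2.

*Step 2: choosing groups.* We choose pairwise far subsets of $S$, called *groups*. Each group has a *shape* $I\subseteq[d]$, and a direction $p_v\in\mathbb C^{Y_j}$ for its slice $v$ in each mode $j\in I$. Write $\mathbf e_l$ for unit vectors.

Put $Z_v=\sum_{e\ni v}\omega_e\bigotimes_{w\in e\setminus v}z_w$. Since $\omega$ is not exceptional, each $U_{i,l}$ contains $t^{d-1}-a_i$ slices whose $Z_v$ are independent. Make each of these slices a group of shape $\{i\}$, with $p_v=\mathbf e_l$.

For $|I|\ge2$, start with the list of all unit tensors $\bigotimes_{j\in I}\mathbf e_{l_j}$, $l_j\in Y_j$. Call such a tensor *diagonal* if, for some $(i,k,s)$, we have $I\supseteq[d]\setminus\{i\}$ and $l_j=(i,k,s)$ for all $j\neq i$. Since $d\ge3$, this triple is unique. The diagonal tensors come in families of $b$, obtained by varying $s$.

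In each family, delete the member with $s=1$. In each other member, replace the factors in the modes $j\ne i$ by $\mathbf e_{(i,k,1)}\pm\mathbf e_{(i,k,s)}$, with exactly one minus sign. The new tensor is the difference of two diagonal tensors plus a combination of nondiagonal ones. So the list stays linearly independent. Moreover, every $Q_{i,k}$ vanishes on the factors of each listed tensor, where missing factors are taken to be zero.

For each listed tensor, choose $t^{d-|I|}$ uncrowded entries of $\operatorname{supp}\omega$. Make them groups of shape $I$, with the factors of that tensor as directions. They can be chosen greedily to be far from all earlier groups. Indeed, there are $O(r^d)$ groups, only $O(r^{d+3})$ slices lie within distance $3$ of them, and every slice of $S$ contains an uncrowded entry of $\operatorname{supp}\omega$.

The number of groups is
$$\prod_ir_i-t^d-\sum_i(r_i-t)a_i-\sum_ihr_i=\kappa-\kappa_0 .$$

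*Step 3: restriction to a subspace.* For each slice $v$ that has a direction, put $y_v=x_vp_v$, where $x_v$ is a scalar variable. Put $y_v=0$ for the other slices of the groups. At a slice outside the groups but adjacent to one, set to zero every labelled coordinate whose label occurs in the support of a direction of that group. There are at most $2d$ of these. Call the remaining coordinates outside the groups *free*.

On this subspace, the polynomials $E_{v,k}$ involve only free coordinates. An entry that is itself a group contributes zero, by Step 2. Any other entry $e\ni v$ contains at most one group slice $w$. If $w\neq v$, each of its terms vanishes either at $w$ or at a slice of $e\setminus\{v,w\}$.

Each $v$ is within distance $1$ of at most one group. So each $E_{v,k}$ retains at least $(r/2-K-dK)(b-2d^2)\ge rb/4$ clean terms. By Lemma 5, these equations have codimension $h|S|$ in the free coordinates.

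*Step 4: weights.* Choose numbers $d/(d-1)>w_1>\dots>w_d>1$. Give weight $w_{|I|}$ to the variables $x_v$ of each group of shape $I$, and weight $0$ to the free coordinates.

A monomial of $R_I$ that contains a free coordinate has weight less than $|I|$. Every other monomial comes from a single group whose shape contains $I$. Thus the top-weight part of $R_I$ is the sum, over the groups of shape exactly $I$, of the monomial $\prod x_v$ times a tensor. This tensor is $p_v\otimes Z_v$ if $|I|=1$, and
$$\omega_e\bigotimes_{j\in I}p_{e_j}\otimes\bigotimes_{j\notin I}z_{e_j}$$
otherwise. By Step 2 and Fact 1, these tensors are linearly independent.

Taking linear combinations, we obtain for each group an equation whose top-weight part is its monomial $\prod x_v$. These $\kappa-\kappa_0$ monomials use disjoint variables, none of them free. Together with the $E_{v,k}$, they define a set of codimension $h|S|+\kappa-\kappa_0$, as required. ∎

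**Remark 1.** By Corollary 1, conditions (i) and (ii) are necessary for every pattern, sparse or not. Sufficiency extends to every pattern that contains a subpattern satisfying Assumptions 1 and 2 together with (i) and (ii).

## IV. Probabilistic Conditions for Finite Completability

Let $n_i=n$ and $r_i=r$. The probabilistic guarantees in [1] require at least order $n^{d/2}\log n$ samples, whichever unfolding is used. In the following range of ranks, Theorem 2 gives the exact number.

**Theorem 3.** For each $d\ge3$ there is a constant $C_d$ with the following property. If $C_d\log n\le r\le n^{1/(d+4)}$, then a uniformly random set of exactly $D=dnr+r^d-dr^2$ entries is finitely completable with probability tending to $1$ as $n\to\infty$. No smaller set is finitely completable.

*Proof.* The last claim is clear. Draw $D=(1+o(1))dnr$ entries independently and uniformly. They are distinct with high probability, since $D^2=o(n^d)$. We check the hypotheses of Theorem 2 with $K=2d$. Each assertion below holds with high probability.

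By Chernoff's bound, every slice has at most $2dr$ entries. Call two samples a crowded pair if they share at least two slices. The expected number of samples in two crowded pairs is $O(D^3/n^4)$. The expected number of ways in which two disjoint crowded pairs meet a common slice is $O(D^4/n^5)$. Both are $o(1)$, so every slice has at most two crowded entries. This gives Assumption 1.

For $|S|\le dn/2$, the mean of $|\Omega[S]|$ is at most $D(|S|/dn)^d\le(1+o(1))r|S|/4$. Chernoff's bound $e^{-\Omega(r|S|)}$ and a union bound give
$$|\Omega[S]|\le(r-1)|S|\quad\text{whenever }|S|\le dn/2.\tag{8}$$
This includes Assumption 2.

By [10, Theorem 1.1 and Lemma 2.5] applied in rank one, $\lceil2n\log n\rceil$ random entries have $\rho=dn-d+1$. Choose $B$ among the first $\lceil2n\log n\rceil$ samples. By Hall's theorem, it remains to show that every $U\subseteq V$ meets at least $(r-1)|U|$ entries of $\Omega\setminus B$.

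For $|U|>dn/2$, this follows from (8) applied to $V\setminus U$, since $|\Omega\setminus B|=(r-1)dn+\kappa$. For $|U|=\nu dn$ with $\nu\le1/2$, a sample meets $U$ with probability at least $1-(1-\nu)^3\ge7\nu/4$. So the later samples meet $U$ at least $3r|U|/2$ times on average. Chernoff's bound and a union bound finish the proof. ∎

## V. Conclusions

On sparse patterns, the algebraic matroid of the Tucker manifold is the union of three elementary matroids. These are the incidence matroid of rank-one completion, the transversal matroid with capacities $r_i-1$, and a uniform matroid of rank $\kappa$ that accounts for the core. This gives an exact and efficiently testable criterion in the full-rank case left open in [1].

The result does not characterize arbitrary patterns, and Example 1 shows that the same formula cannot do so. We have not treated small ranks, partially specified ranks, or unique completability. We also do not know whether Assumption 2 can be removed.

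## Appendix A: Proof of Lemma 3

It suffices to find one specialization of $(C_0,g,z)$ with the required rank. Let $F^\circ$ be the set of assigned uncrowded entries, and let $c_v^\circ\ge c_v-K$ be the number of them assigned to $v$.

Identify $T$ with $\mathbb Z_L^{d+2}\times\mathbb Z_q$. An element of $T$ is a *colour*. It consists of a *type* $(\alpha_0,\dots,\alpha_d,\sigma)$ and a residue $\chi$. An element of $T^d$ is a *cell*. We shall colour the slices, so that each entry determines a cell.

*Step 1: potentials.* Let $\zeta_1,\dots,\zeta_d$ be independent and uniform on $[0,L)$. The function
$$\Phi(\pi)=\sum_{e\in F^\circ}\mathbb E\max_i(\pi_{e_i}+\zeta_i)-\sum_vc^\circ_v\pi_v$$
is $C^1$, and the assignment shows that it is nonnegative. By Fact 3, there is a $\pi\in\mathbb R^V$ such that each $v$ attains the maximum in at least $c_v^\circ-1$ entries on average.

Round each $\zeta_i$ down to an integer. A maximum attained with margin at least $1$ remains strict. So each $v$ attains a strict maximum in at least $c_v^\circ-1-dKr/L\ge c_v-2\varepsilon r$ entries on average.

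*Step 2: types.* Since $\rho(B)=|B|$, Hall's theorem assigns the entries of $B$ to distinct slices. Let $b_w$ be the entry given to $w$, if there is one. Choose all $\alpha_j(w)$ independently and uniformly. Put $\sigma(w)=\sum_{x\in b_w\setminus w}\alpha_0(x)$, or $\sigma(w)=0$ if $b_w$ does not exist.

Call an entry $e$ *marked* if $\sigma(w)=\sum_{x\in e\setminus w}\alpha_0(x)$ for some $w\in e$. This is a property of its cell, and every entry of $B$ is marked. Put
$$\xi_i(e)=\sum_{j\ne i}\alpha_i(e_j)\bmod L\ \in\{0,\dots,L-1\}.$$
Say that $e_i$ *wins* $e$ if $\pi_{e_i}+\xi_i(e)>\pi_{e_j}+\xi_j(e)$ for all $j\ne i$.

We claim that the types can be chosen so that, for every $v$:

- (A1) $v$ wins at least $c_v-3\varepsilon r$ entries of $F^\circ$.
- (A2) At most $2\varepsilon r$ entries of $F^\circ$ through $v$ are marked.

Condition on $\alpha(v)$. Since $d\ge3$, the vectors $(\xi_i(e))_i$ for $v\in e\in F^\circ$ are independent and uniform. Hence (A1) fails with probability $e^{-\Omega(r)}$.

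For (A2), fix a mode $j$. For each $e\in F^\circ$ through $v$, consider the marking equation at $w=e_j$, and pick $x(e)\in e\setminus\{v,w\}$. As $e$ is uncrowded and not in $B$, the slice $x(e)$ lies neither in $b_w$ nor in another entry through $v$. The equation for $e$ involves $x(e')$ for at most $d-1$ other entries $e'$.

A digraph of outdegree at most $d-1$ has a proper colouring with $2d$ colours. So these entries split into $2d$ classes with no such involvement inside a class. For one class, condition on all variables other than its own $\alpha_0(x(e))$. Its equations then hold independently, each with probability $1/L$. Since $dKr/L\le\varepsilon r$, Hoeffding's inequality shows that (A2) fails with probability $e^{-\Omega(r)}$. The local lemma proves the claim.

*Step 3: a sparse set of cells.* The *cross* of a cell consists of the cells that differ from it in at most one coordinate. Fix a mode $i$, a colour $k_0$, and a type for each other mode. Let $x$ be a cell with $x_i=k_0$, with these types, and with independent uniform residues in the other modes. We claim that there is a set $\Gamma\subseteq T^d$ such that, for all these choices:

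- (B1) The cross of $x$ meets $\Gamma$ with probability at most $\varepsilon/K$.
- (B2) For each $k\neq k_0$, with probability $\Omega(1/q)$ the cross of $x$ meets $\Gamma$ exactly in the cell obtained by replacing $x_i$ with $k$.

Call a cell a *candidate* if its residues sum to zero. Put each candidate in $\Gamma$ independently with probability $\varepsilon'=\varepsilon/(2dMK)$.

The cross of $x$ contains at most $dM$ candidates, one for each mode and type. Each of them is uniformly distributed over a set of at least $q^{d-2}$ candidates. Except with probability $e^{-\Omega(q)}$, the set $\Gamma$ has density at most $2\varepsilon'$ in each such set. This gives (B1).

For (B2), there are $q^{d-2}$ values of $x$ for which the replaced cell is a candidate. A candidate lies in the crosses of at most $d$ of them. So at least $q^{d-2}/(d^2M)$ of these crosses have disjoint sets of candidates. Each of these meets $\Gamma$ in the required way independently, with probability at least $\varepsilon'/2$. Chernoff's bound and a union bound over $O(q^2)$ conditions prove the claim.

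*Step 4: residues.* Choose the $\chi(v)$ independently and uniformly. Call an entry *active* if the cross of its cell meets $\Gamma$. Say that it *points to* $(v,k)$ if this cross meets $\Gamma$ only in the cell obtained by changing the colour of $v$ to a different colour $k$. We require, for every $v$:

- (A3) At most $2\varepsilon r$ entries of $F^\circ$ through $v$ are active.
- (A4) After removing at most $\varepsilon r$ entries of $F^\circ$ through $v$, the others have distinct cells.
- (A5) If $v$ is saturated, then for each colour $k$ other than its own, some unmarked entry of $F^\circ$ points to $(v,k)$.

Given $\chi(v)$, the cells of the entries of $F^\circ$ through $v$ are independent. By (B1), condition (A3) fails with probability $e^{-\Omega(r)}$. The same bound holds for (A4), since each cell repeats an earlier one with conditional probability at most $Kr/q^{d-1}=o(1)$. A saturated slice has at least $r/2$ unmarked entries in $F^\circ$, so by (B2), condition (A5) fails with probability at most $te^{-\Omega(r/q)}$. The local lemma gives suitable residues.

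*Step 5: a nonsingular minor.* Let $z_v$ be the unit vector of the colour of $v$. Put $C_0=\mathbf 1_\Gamma+\theta\mathbf 1_{\rm marked}$. For $k\in P_i$, give $g_{i,k}$ the coefficient $\lambda^{\xi_i(f)}\gamma_{i,k}(f)$ at $f\in T^{d-1}$, where the numbers $\gamma_{i,k}(f)$ are generic. This is well defined because $\xi_i$ does not involve mode $i$.

We select three sets of rows and columns.

1. For $v\in V_i$, let $\ell_v=|P_i|$ if $v$ is saturated, and $\ell_v=\max\{c_v-h,0\}$ otherwise. Since $t\le h/2$, we have $\ell_v\le|P_i|$. By (A1)–(A4), $v$ wins at least $c_v-8\varepsilon r\ge c_v-h/2$ unmarked inactive entries with distinct cells. Select $\ell_v$ of them, and $\ell_v$ columns $(v,k)$ with $k\in P_i$.
2. For each pair $(v,k)$ in (A5), select that column and one unmarked row pointing to it.
3. Select the rows $B$, and the columns $(v,k)$ where $k$ is the colour of $v$.

In the first block, multiply the columns of $v$ by $\lambda^{\pi_v}$, and divide each row by its largest power of $\lambda$. As $\lambda\to\infty$, only the elements at the winner survive. The limit is block diagonal with generic square blocks. So the first block is nonsingular for some large $\lambda$.

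At $\theta=0$, the first set of rows vanishes on the second set of columns, and the second block is an identity matrix. Hence the first two sets together give a nonsingular matrix for all small $\theta>0$.

On the third set of columns, row $e$ equals $C_0(z_e)\mathbf 1_e$. This vanishes for the first two sets of rows, whose cells are unmarked and lie outside $\Gamma$. For $e\in B$ it is a nonzero multiple of $\mathbf 1_e$, so these rows add $|B|$ to the rank. A saturated slice has contributed $|P_i|+t-1=a_v-1$, which proves the lemma. ∎

## Appendix B: Proof of Lemma 6

Let $S'\subseteq S$ be a minimal dense set. By Assumption 2, $|S'|>r^{d+4}$. By minimality, every $U\subseteq S'$ meets at least $\sum_{v\in U}(r_v-1)$ entries of $F[S']$. Hall's theorem therefore assigns $r_v-1$ entries of $F[S']$ to each $v\in S'$.

*Step 1: a sparse matching.* Given a family of entries, define the *load* of $v$ as the number of observed entries through $v$ that meet a member of the family in a slice other than $v$. We claim that $F[S']$ contains disjoint uncrowded entries $f_1,\dots,f_N$ such that all loads are at most $h/4$ and $N\ge\delta|S'|$, where $\delta=\delta(d,K)>0$.

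There are at least $r|S'|/2$ uncrowded entries in $F[S']$. Choose each independently with probability $4\delta/r$. The load of a slice is bounded by a sum of independent variables, each at most $dK$, whose mean is at most $4dK^2\delta r$. For small $\delta$, it exceeds $h/4$ with probability $e^{-\Omega(r)}$, even given that a specified entry is chosen.

Discard each chosen entry that meets another chosen entry, or that lies within distance $1$ of a slice of load greater than $h/4$. For small $\delta$, a chosen entry survives with probability at least $1/2$. This proves the claim.

*Step 2: stable deletions.* Put $S_j=S'\setminus(f_1\cup\dots\cup f_j)$. Write $g=(g_{i,k})_{k\in T\cup P_i}$ in the appropriate mode $i$. Let $\mathcal N_j$ be the space of pairs $(G,m)$, where $G$ is a $d$-linear form on $\mathbb C^T$ and $m_v\in\mathbb C^{a_v}$ for $v\in S_j$, such that
$$G(z_e)+\sum_{v\in e}m_v\cdot g(z_{e\setminus v})=0\qquad\text{for all }e\in F[S_j].\tag{9}$$

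For $v\in f_j$, let $F_v$ be the set of uncrowded entries of $F$ through $v$ whose other slices lie in $S_N$. Then $|F_v|\ge r_v-1-K-h/4>a_v$. By Fact 1, the equations (9) for $F_v$ determine $m_v$ from $G$ and the values of $m$ on $S_N$. So each restriction map $\mathcal N_{j-1}\to\mathcal N_j$ is injective. Call $j$ *stable* if this map is bijective.

We now bound $\dim\mathcal N_N$. Each $v\in S_N$ retains at least $r_v-1-h/4$ assigned entries inside $S_N$. Choose a random subset of $S_N$ with density $\delta/8$. With probability $1-o(1)$, a given slice has an assigned uncrowded entry whose other slices all lie in this subset. Select one such entry for each slice outside the subset that has one.

The selected entries have independent incidence vectors. For some outcome they form a set $B$ with $|B|\ge(1-\delta/4)|S_N|$. Each slice loses at most one assigned entry to $B$, so all slices of $S_N$ remain saturated. Lemma 3 gives
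$$\dim\mathcal N_N\le t^d+|S_N|-|B|\le N/2 .$$
Hence at least $N/2$ indices are stable.

*Step 3: proof of (a).* Fix a stable $j$. Let $\Bbbk$ be the field generated by all the generic data except the vectors $z_v$, $v\in f_j$. The space $\mathcal N_j$ has a basis defined over $\Bbbk$. Let $(G',m)$ be a basis element, and extend it to $\mathcal N_{j-1}$.

For $v\in f_j$, consider the equations (9) for $F_v$ as a system for $m_v$. Its matrix is defined over $\Bbbk$, and its right side is linear in $z_v$ with coefficients in $\Bbbk$. So $m_v$ is a linear function of $z_v$ over $\Bbbk$.

The coordinates of the $z_v$, $v\in f_j$, are algebraically independent over $\Bbbk$. Hence equation (9) for the entry $f_j$ is a polynomial identity, and it expresses $G'$ as a member of $\mathcal T$. A form $G$ as in (a) occurs in some element of $\mathcal N_j$, so $G\in\mathcal T$.

*Step 4: proof of (b).* Choose greedily $\Omega(N/r^2)=\Omega(r^{d+2})$ pairwise far entries $f_j$ with $j$ stable. Taking at most one slice from each, form the sets $U_{i,l}$, each of size $\kappa+2t^{d-1}$. This needs only $O(r^{d+1})$ slices.

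For $v\in U_{i,l}$, let $\mathcal K_v$ be the space of forms that agree with some member of $\mathcal G_i$ at all the tuples $z_{e\setminus v}$, $e\in F_v$. Different slices $v$ use disjoint sets of vectors $z_w$.

Suppose that an intersection of several spaces $\mathcal K_v$ is larger than $\mathcal G_i$. Pick a form in it, outside $\mathcal G_i$, that is defined over the field generated by their data. Since $|F_{v'}|>a_i$, Fact 1 shows that this form does not lie in $\mathcal K_{v'}$ for any further $v'$. So the dimension of the intersection drops at each step until it reaches $\mathcal G_i$. It follows that every $\gamma\notin\mathcal G_i$ lies in fewer than $t^{d-1}$ of the spaces $\mathcal K_v$.

It remains to show that the columns $\gamma^v$ with $\gamma\notin\mathcal K_v$ are independent modulo the column space of $A$. Suppose that $\sum_v\beta_v\gamma^v=Am$ on $F[S]$, with some $\beta_v\neq0$. Among the slices with $\beta_v\ne0$, take $v\in f_j$ with $j$ largest.

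On $F[S_{j-1}]$ the relation reads $\beta_v\gamma^v=Am$, and on $F[S_j]$ it reads $Am=0$. By stability, there is an $m'$ that agrees with $m$ on $S_j$ and satisfies $Am'=0$ on $F[S_{j-1}]$. Subtracting gives
$$\beta_v\gamma(z_{e\setminus v})=(m_v-m'_v)\cdot g(z_{e\setminus v})\qquad(e\in F_v).$$
Thus $\gamma\in\mathcal K_v$, a contradiction. ∎
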